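# Certifying the Bias of Debiased U-Statistics with Convex Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased machine learning intervals for Inequality of Opportunity (IOp) and for the Area Under the ROC Curve (AUC) rely on rate and margin conditions that are assumed rather than checked. We construct an upper confidence bound for their bias. It is valid in finite samples for every law of a bounded outcome, every first step trained on separate data, and every convex Lipschitz kernel. The expected length of the resulting interval is at most of order $n^{-1/2}$ plus two explicit moduli: the cost of verifying the first step and the cost of its actual error. Conditionally on the covariates, the verification cost is unavoidable at every law with outcome variances bounded below, up to constants and a rescaling of its argument. For the Gini kernel with equally sized covariate cells no rescaling is needed. In that case the second cost is also unavoidable in the worst case, up to logarithms, for first steps at least as accurate as cell means. When the conditional means are spread like a density bounded above and below, the Gini bias of an $o(n^{-1/4})$ first step can be certified to be negligible if and only if the sample has $o(n)$ cells and $o(\sqrt n)$ cells with a single observation.

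## 1. Introduction

Empirical work on IOp predicts income from circumstances with Machine Learning (ML) and reports the Gini coefficient of the predictions. Escanciano and Terschuur (2022), henceforth ET, show that this plug-in practice is biased, and they extend Debiased Machine Learning (DML) to U-statistics in order to correct it. Their intervals for IOp and the AUC require that different circumstances have different mean incomes, that near ties be rare, and that the first step converge fast enough. They leave the degenerate case open.

All these requirements concern the unknown regression $\gamma_0$. In ET's application the circumstances are discrete, but they combine into a very large number of *types*. The researcher would like to know whether the interval can be trusted for the sample and the learner at hand.

To see the difficulty, let $h$ be a first step trained on separate data. The debiased estimator of the Gini mean difference averages $\mathrm{sgn}(h(X_i)-h(X_j))(Y_i-Y_j)$ over pairs. Its mean falls short of the target by

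$$\mathbb E\big[\,|\gamma_0(X_i)-\gamma_0(X_j)|-\mathrm{sgn}(h(X_i)-h(X_j))(\gamma_0(X_i)-\gamma_0(X_j))\,\big]\ \ge 0 .$$

The lower end of the DML interval is therefore safe for any learner. The upper end, and hence any claim that one population has less IOp than another, requires a bound on this bias.

Our main contribution is to obtain that bound from the data and to determine how small it can be made. For bounded outcomes and any convex Lipschitz kernel, Theorem 1 gives an interval with finite-sample coverage under no rate, margin, no-ties or non-degeneracy condition. Its expected length is at most a constant times

$$n^{-1/2}+\Omega+\omega .\tag{1.1}$$

Here $\omega$ is the worst-case bias at the error level that the learner actually achieves, which need not be known. The term $\Omega$ is the largest bias that the sample cannot detect, and it is the value of a convex program. Theorem 2 shows that every conditionally valid interval pays $\Omega$, up to constants and a rescaling, at each law with outcome variances bounded below. This holds for every configuration of types, even when the learner is exactly right.

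Our main application is to IOp, where we obtain three further results.

- If mean incomes are spread like a density bounded above and below, then $\Omega$ is essentially $(S+\sqrt K)/n$, where $K$ is the number of types in the sample and $S$ the number observed once. These two counts decide whether the bias can be certified to be $o(n^{-1/2})$.
- With equally sized types, and first steps at least as accurate as type means, we determine the optimal worst-case length around every prediction vector bounded away from 0 and 1, up to logarithms and an additive $O(n^{-1/2})$. For well-spread predictions and between $2$ and $n^{1/2-\zeta}$ observations per type, root-$n$ length is possible if and only if the first-step error is $O(n^{-1/4})$. No higher-order correction can relax this for an interval that is valid under all laws.
- With continuous circumstances, a known error bound and the sample version of ET's margin condition with exponent one, the sharp rate requirement is $n^{-5/16}$, against their $n^{-3/8}$.

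Several literatures are related. Whitehouse, Chen, Austern and Syrgkanis (2025) allow ties in maximum-type functionals, under density and rate conditions. Feng, Hong, Li and Wei (2026) develop DML for the volume under the ROC surface. Owusu (2026) gives pointwise valid intervals for pairwise functionals of kernel estimators, and Chernozhukov and Shi (2026) study higher-order corrections. Liu, Mukherjee and Robins (2020) give tests that can reveal a large DML bias but cannot certify a small one. Balakrishnan, Kennedy and Wasserman (2023) derive minimax rates for smooth functionals when the first-step error is known. Convexity is used for learner-proof lower bounds by Zhang and Janson (2020).

The closest work is Barber (2020) and Lee and Barber (2021). They show that distribution-free inference on a regression function requires repeated covariate values, and the latter use the repetitions to estimate the error of a fitted model; see also Robins and van der Vaart (2006). We use this idea for non-smooth pairwise targets, where the weighting of the types is decisive. Expected length at a given law is the benchmark of Cai and Low (2004) and Armstrong and Kolesár (2018), and Valiant and Valiant (2017) prove optimality at every instance for identity testing. Our lower bounds adapt the optimized product priors of Ingster and Suslina (2003) and the moment matching of Lepski, Nemirovski and Spokoiny (1999).

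We work with a single sample split rather than cross-fitting. The numerical constants are conservative, and we report no simulations.

Section 2 describes the method, Section 3 gives the general theory, and Section 4 treats IOp and the AUC. Proofs are in the appendices.

## 2. Methodology

We observe $(Y_i,X_i)$, $i=1,\dots,n$, with $n\ge2$. The covariates take values in an arbitrary space.

**Assumption 1.** (i) Given $X_1,\dots,X_n$ and the training data, the $Y_i$ are independent, lie in $[0,1]$ and have means $\gamma_0(X_i)$. (ii) The first step $h$ takes values in $[0,1]$ and depends only on the training data. (iii) The kernel $g:\mathbb R^2\to\mathbb R$ is symmetric, convex and 1-Lipschitz in each argument.

Assumption 1 is maintained throughout. Except where we refer to Proposition 1, probabilities are conditional on the covariates and the training data.

The distinct covariate values are the types $k=1,\dots,K$. Type $k$ has $N_k$ observations and weight $w_k=N_k/n$, and $S$ types have $N_k=1$. We identify a function of $X$ with a vector in $\mathbb R^K$ and write $1_k$ for the $k$-th unit vector. We write $|\cdot|$ for the Euclidean norm and $\|e\|^2=\sum_k w_ke_k^2$. The letters $c,C$ denote positive constants whose values may vary. The target is $\theta(\gamma_0)$, where

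$$\theta(\gamma)=\frac1{n(n-1)}\sum_{i\ne j}g(\gamma(X_i),\gamma(X_j)).$$

The Gini kernel is $g(u,v)=|u-v|$. Averages of a convex Lipschitz function of $\gamma_0(X_i)$ are also covered.

The actual first-step error is $r=\|\gamma_0-h\|$. The researcher may assume that $r\le\bar r$ for a known $\bar r\in(0,1]$, and $\mathcal M$ denotes the set of laws satisfying this bound. **Unless stated otherwise $\bar r=1$, which is no restriction.**

### 2.1 The bias of the debiased estimator

Fix a measurable subgradient $(g_1,g_2)$ of $g$ and write $h_i=h(X_i)$. ET's orthogonal moment gives

$$\hat\theta=\frac1{n(n-1)}\sum_{i\ne j}\big[g(h_i,h_j)+g_1(h_i,h_j)(Y_i-h_i)+g_2(h_i,h_j)(Y_j-h_j)\big].$$

Let $R_\gamma(e)\ge0$ be $\theta(\gamma+e)$ minus its linearization at $\gamma$, formed with the same subgradient. The bias is

$$B=\theta(\gamma_0)-\mathbb E\hat\theta=R_h(\gamma_0-h).$$

It involves the errors of all pairs of types. We reduce it to a sum over single types through the second differences

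$$D_k(t;\gamma)=\theta(\gamma+t1_k)+\theta(\gamma-t1_k)-2\theta(\gamma),\qquad t\ge0 .$$

Each $D_k(\cdot\,;\gamma)$ is convex, nondecreasing and zero at the origin. Since $\theta$ is $2w_k$-Lipschitz in coordinate $k$, we have $D_k(t;\gamma)\le4w_kt$.

**Lemma 1.** For all $\gamma,e\in\mathbb R^K$:

(i) $R_\gamma(e)\le\frac12\sum_kD_k(2|e_k|;\gamma)$.

(ii) If instead the $e_k$ are independent, bounded and symmetric random variables, then
$$\mathbb E\theta(\gamma+e)-\theta(\gamma)=\mathbb ER_\gamma(e)\ge\tfrac14\sum_k\mathbb ED_k(|e_k|;\gamma).$$

(iii) There are $c_k\ge0$ with $\sum_kc_k\le\sum_kD_k(4|e_k|;\gamma)$ such that $D_k(t;\gamma-e)\le\frac12D_k(2t;\gamma)+c_k$ for all $t\ge 0$.

### 2.2 Two moduli

Define
$$s_k(t)=\exp\{(N_k-1)t^2\}-1 .$$
This measures how visible an error of size $t$ and unknown sign is in type $k$. It vanishes for a type observed once, and $N_kt^2\le2s_k(t)$ for all other types.

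Let $f=(f_1,\dots,f_K)$ be continuous nonnegative functions on $[0,1]$ with $f_k(0)=0$. Maximizing over random variables $\delta_k\in[0,1]$, set

$$\omega(f,r)=\max\Big\{\sum_k\mathbb Ef_k(\delta_k):\ \sum_kw_k\mathbb E\delta_k^2\le r^2\Big\},$$

$$\Omega(f)=\max\Big\{\sum_k\mathbb Ef_k(\delta_k):\ \sum_kw_k\mathbb E\delta_k^2\le\bar r^2,\ \ \sum_k\big(\mathbb Es_k(\delta_k)\big)^2\le1\Big\}.$$

For $f_k(t)=D_k(\kappa t;\gamma)$ we write $\omega_\gamma(r,\kappa)$ and $\Omega_\gamma(\kappa)$. These are the two terms in (1.1), and $\kappa$ is a scale constant.

**Lemma 2.** Let $A(\lambda)=\sum_k\max_{t\in[0,1]}[f_k(t)-\lambda w_kt^2]$. Then $\omega(f,r)=\inf_{\lambda\ge0}\{A(\lambda)+\lambda r^2\}$, and

$$\Omega(f)=\min_{b\in\mathbb R_+^K,\ \mu\ge0}\Big\{\sum_k\max_{t\in[0,1]}\big[f_k(t)-b_ks_k(t)-\mu w_kt^2\big]+|b|+\mu\bar r^2\Big\}.\tag{2.1}$$

The minimizer $b$ tells us how much weight to give to the evidence from each type.

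### 2.3 Construction of the bias bound

For $M\ge1$ let $H_M(z)=\min\{\exp(z^2/8)-1,\ Mz^2\}$. Let $Z_N^0$ be the sum of $N$ independent fair signs divided by $\sqrt N$, and put

$$T(z;N,M)=z^2-1+H_M(z)-\mathbb EH_M(Z^0_N).$$

The quadratic part detects many small errors and the exponential part detects a few large ones. The cap $M$ keeps the bound short when the learner is imperfect.

**Algorithm 1.** *Input: a family $f$ and a level $\alpha$.*

1. Solve (2.1) for $\Omega(f)$ and $b$. If $\Omega(f)=0$, return $0$.
2. Draw independent signs $\xi_i\in\{-1,1\}$ with conditional means $Y_i-h_i$. Let $Z_k=N_k^{-1/2}\sum_{i\text{ of type }k}\xi_i$.
3. For $j=1,2,\dots$, let $\lambda_j$ be the smallest $\lambda\ge0$ with $A(\lambda)\le2^j\Omega(f)$. Let $b_{kj}=\min(b_k,\lambda_j/n)$, and compute
$$\hat U_j=\frac{11\cdot2^j}{\sqrt\alpha}\,\Omega(f)+\sum_{k:\,N_k\ge2,\ b_{kj}>0}b_{kj}\,T\Big(Z_k;N_k,\frac{\lambda_j}{nb_{kj}}\Big).$$
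4. Return $\hat U=\max(0,\min_j\hat U_j)$.

The function $A$ is continuous and decreases to zero, so $\lambda_j$ exists. The loop can stop once $\lambda_j=0$.

Let $\hat B_\alpha$ be the output for $f_k(t)=\frac12D_k(16t;h)$, a family that is known to the researcher. Our interval is

$$\hat I=\big[\hat\theta-q,\ \hat\theta+q+\hat B_{\alpha/2}\big],\qquad q=\sqrt{2\log(4/\alpha)/n}.$$

**Remark 2.1.** The random signs can be averaged out. By Markov's inequality, $2\,\mathbb E[\hat B_{\alpha/2}\mid Y_1,\dots,Y_n]$ is a non-randomized bound with the coverage stated below for $\hat B_\alpha$.

## 3. Finite-Sample Theory

**Theorem 1.** Let $\alpha\in(0,1)$. For every law in $\mathcal M$,

$$P(B\le\hat B_\alpha)\ge1-\alpha,\qquad P(\theta(\gamma_0)\in\hat I)\ge1-\alpha,$$

and

$$\mathbb E\hat B_\alpha\le\frac{15}{\sqrt\alpha}\big\{\Omega_{\gamma_0}(32)+\omega_{\gamma_0}(r,32)\big\}.$$

The bound is expressed in terms of the true regression and the actual error, although the algorithm uses neither. A poor learner lengthens the interval but cannot invalidate it.

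Call a possibly randomized interval $I$ *valid* if it covers the target with probability at least $1-\alpha$ under every law in $\mathcal M$. Write $|I|$ for its length.

**Theorem 2.** Let $\alpha\le1/4$. Take any law with $\mathbb Var(Y_i)\ge v>0$ for all $i$, and suppose that $\bar r=1$ or $r\le\bar r/2$. Under that law, every valid interval satisfies

$$\mathbb E|I|\ \ge\ \frac1{16}\,\Omega_{\gamma_0}(v/2)-\frac1{2\sqrt n}.$$

Theorem 2 is not a worst-case statement. It holds at each law, including against intervals designed with that law in mind. The two theorems involve $\Omega_{\gamma_0}$ at different scales. Proposition 2 removes this difference for the Gini kernel with equally sized types.

We next turn to the population parameter $\theta_0=\mathbb Eg(\gamma_0(X_1),\gamma_0(X_2))$. Let $\psi_{ij}$ be the symmetrized summand of $\hat\theta$, and let

$$\hat\Sigma=\frac4n\sum_i\Big(\frac1{n-1}\sum_{j\ne i}\psi_{ij}-\hat\theta\Big)^2 .$$

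**Proposition 1.** Let the observations be i.i.d. and independent of the training data, and let $\bar r=1$. Probabilities are now conditional on $h$ only. Put $\hat B^*=2\hat B_{\alpha_1/2}+64/(n\alpha_1)$ and $I^*=[\hat\theta-q,\ \hat\theta+q+\hat B^*]$.

(i) With $q=\{32\log(2/\alpha_2)/\lfloor n/2\rfloor\}^{1/2}$, the interval $I^*$ covers $\theta_0$ with probability at least $1-\alpha_1-\alpha_2$ under every law.

(ii) With $q=z_{1-\alpha_2/2}(\hat\Sigma^{1/2}+n^{-1/8})/\sqrt n$, the same holds asymptotically, uniformly over all laws and all $h$.

(iii) Take a law under which $X$ has finite support, each type has probability at least $16\log n/n$, and $\mathbb Var(Y\mid X)\ge v>0$. Any interval that covers $\theta_0$ with probability at least $3/4$ under all laws has, under this law,
$$\mathbb E|I|\ge c\,\mathbb E\Omega_{\gamma_0}(v/2)-Cn^{-1/2},$$
with universal constants.

Whenever $\hat B^*=o_p(n^{-1/2})$, the interval in (ii) agrees to first order with the Wald interval of level $1-\alpha_2$. The extra level $\alpha_1$ can be any fixed small number. We do not claim unconditional optimality when some types are rarer than (iii) allows.

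## 4. Applications

### 4.1 Inequality of Opportunity

Let $g(u,v)=|u-v|$ and fix $\alpha\le1/4$. The IOp index is $\theta_0/(2\mathbb EY)$. At its true value $t$, the bounded U-statistic $\hat\theta-2t\bar Y$ has mean $-\mathbb EB$. A confidence set is obtained by forming the interval of Proposition 1 around this statistic, with $q$ computed for its kernel and the same $\hat B^*$, and keeping the values of $t$ for which it contains zero.

Define $F_k(t)=\sum_{l\ne k}w_l1\{|\gamma_l-\gamma_k|\le t\}$. Since $|x+t|+|x-t|-2|x|=2(t-|x|)_+$,

$$D_k(t;\gamma)=\frac{4n}{n-1}\,w_k\sum_{l\ne k}w_l\,(t-|\gamma_k-\gamma_l|)_+=\frac{4n}{n-1}\,w_k\int_0^tF_k(u)\,du.\tag{4.1}$$

The conditions that follow affect only the length of the interval, never its coverage.

#### 4.1.1 When the bias can be certified to be negligible

**Assumption 2.** There is $t_n=o(n^{-1/4})$ such that, for all $k$ and $t\in[0,1]$, (i) $F_k(t)\le C(t+t_n)$ and (ii) $F_k(t)\ge c(t-t_n)$.

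Both parts hold if the type means lie in an interval and their empirical distribution is within Kolmogorov distance $o(n^{-1/4})$ of a density bounded above and below on that interval. Part (i) also holds for a fixed number of types with distinct means.

**Corollary 1.** (i) If $\gamma_0$ satisfies Assumption 2(i), then
$$\mathbb E\hat B_\alpha\le C\Big\{\frac{S+\sqrt K}{n}+r^2+t_n^2\Big\}.$$
In particular, $\hat B_\alpha=o_p(n^{-1/2})$ if $r=o(n^{-1/4})$ and

$$S=o(\sqrt n),\qquad K=o(n).\tag{4.2}$$

(ii) Let $\gamma_0$ satisfy Assumption 2(ii), and let the outcome variances be bounded away from zero. If (4.2) fails, no statistic that bounds $B$ with probability $1-\alpha$ under every law is $o_p(n^{-1/2})$, even when $h=\gamma_0$. If $S/\sqrt n\to\infty$, no valid interval has expected length $O(n^{-1/2})$.

The counts in (4.2) can be read from the circumstances before any income is examined.

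#### 4.1.2 Optimal length with equally sized types

Call the design *balanced* if $N_k=m$ for all $k$. Continuous circumstances give $m=1$. Sibling pairs give $m=2$ if the family is taken as the type and Assumption 1 holds given family background. The target then includes unobserved family circumstances, while $h$ may use only the observed ones.

**Proposition 2.** In a balanced design, for all $\gamma$, $\bar r$ and $\kappa\ge\kappa'>0$,
$$\Omega_\gamma(\kappa)\le C\{\Omega_\gamma(\kappa')+n^{-1/2}\},$$
where $C$ depends only on $\kappa$ and $\kappa'$.

Thus the verification costs in Theorems 1 and 2 agree within a constant factor, up to $O(n^{-1/2})$, at every $\gamma_0$.

It remains to ask whether the term $\omega$ could be removed by estimating the bias instead of bounding it. Consider the laws with

$$\|\gamma_0-h\|\le r,\qquad\max_k|\gamma_{0k}-h_k|\le m^{-1/2}.\tag{4.3}$$

The second inequality says that the learner does no worse, in order, than the type means. Let $\mathcal L(h,r)$ be the smallest worst-case expected length over (4.3) among intervals that are valid under all laws. Put $\sigma^2=\log(2n/\alpha)/m$, and define the capped modulus

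$$\bar\omega_h(r)=\omega(\bar f,r),\qquad\bar f_k(t)=D_k(\min(16t,6\sigma);h).$$

**Theorem 3.** For every balanced design, every $h\in[1/4,3/4]^K$ and every $r\ge0$,

$$c\Big\{\Omega_h(1)+\frac{\bar\omega_h(r)}{\log^4n}\Big\}-\frac C{\sqrt n}\ \le\ \mathcal L(h,r)\ \le\ C\Big\{\Omega_h(1)+\bar\omega_h(r)+\frac1{\sqrt n}\Big\},$$

where the constants depend only on $\alpha$.

The lower bound uses the pairwise structure. Type means may be bunched on a lattice that is too fine to detect, and bunching lowers the Gini mean difference.

**Corollary 2.** Let the design be balanced with $2\le m\le n^{1/2-\zeta}$ for a fixed $\zeta>0$. Let $h\in[1/4,3/4]^K$ satisfy Assumption 2(i). Then $\mathcal L(h,r_n)=O(n^{-1/2})$ if and only if $r_n=O(n^{-1/4})$.

For the variance of $\gamma_0(X)$, two observations per type give an unbiased root-$n$ estimator with no first step at all (Kline, Saggio and Sølvsten, 2020). For the Gini, in the setting of Corollary 2, an accurate learner is indispensable.

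#### 4.1.3 The trade-off between margins and rates

The sample version of ET's margin condition is

$$\sum_kw_kF_k(t)\le C_0t^\beta\quad\text{for all }t\ge n^{-1/2}.\tag{4.4}$$

For $\beta=0$ and $C_0\ge1$ it imposes nothing. Related conditions appear in the ranking literature (Clémençon and Robbiano, 2011).

**Proposition 3.** Let the design be balanced, and let $\gamma$ satisfy (4.4) with $0\le\beta\le1$. For fixed $\kappa$ and $n^{-1/2}\le r\le1$,

$$\omega_\gamma(r,\kappa)\le C\,r^{\frac{4(1+\beta)}{4+\beta}},\qquad\text{and, if }m\ge2,\qquad\Omega_\gamma(\kappa)\le C\Big(\frac{\sqrt K}n\Big)^{\frac{4(1+\beta)}{8+\beta}}.$$

For $\kappa=1$ and $C_0=24$, each bound is attained by some $\gamma\in[1/4,3/4]^K$, up to a constant factor and an additive $O(n^{-1/2})$. The first is attained when $m=1$ and the second for every $m\ge2$.

**Table 1.** Moduli in balanced designs, and conditions that jointly give root-$n$ length when $m\ge2$. The first row omits the term $t_n^2$.

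| Mean incomes | $\Omega$ | $\omega$ | Number of types | First-step error |
|---|---|---|---|---|
| Assumption 2(i) | $\sqrt K/n$ | $r^2$ | any | $O(n^{-1/4})$ |
| Margin, $\beta=1$ | $(\sqrt K/n)^{8/9}$ | $r^{8/5}$ | $O(n^{7/8})$ | $O(n^{-5/16})$ |
| Unrestricted | $K^{1/4}/\sqrt n$ | $r$ | $O(1)$ | $O(n^{-1/2})$ |

Consider the class (4.4) with $C_0\ge24$. By Theorem 2 and Propositions 2 and 3, root-$n$ length throughout this class requires $K=O(n^{7\beta/(4+4\beta)})$ when $m\ge2$, even with a perfect learner. When $m=1$ and a bound $\bar r$ is assumed, $\Omega_\gamma(\kappa)=\omega_\gamma(\bar r,\kappa)$. Root-$n$ length throughout the class is then possible if and only if

$$\bar r=O\big(n^{-(4+\beta)/(8+8\beta)}\big).$$

**Remark 4.1.** ET's exponent $3/8$ for $\beta=1$ is needed in unbalanced designs. Put half of the sample in one type with mean $1/2$, and spread the other half evenly over $[1/4,3/4]$ as single observations. Setting $\delta_k=t$ for the single observations within $\kappa t/2$ of $1/2$ has squared norm of order $t^3$ and yields a bias of order $t^2$. Hence $\Omega_\gamma(\kappa)\ge c\bar r^{4/3}$ for $\bar r\ge n^{-1/2}$ and large $n$.

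**Remark 4.2.** Under equality of opportunity $\gamma_0$ is constant and ET's orthogonal moment is degenerate. Our interval remains valid. In a balanced design with $m,K\ge2$, the choice $\delta_k^2=1/(2m\sqrt K)$ and the last row of Table 1 show that $\Omega_{\gamma_0}(\kappa)$ is of exact order $K^{1/4}/\sqrt n$.

### 4.2 The AUC

Let $Y$ be binary with mean $p_0\in(0,1)$. ET show that the AUC of the score $\gamma_0$ equals $1/2+\theta_0/\{4p_0(1-p_0)\}$, with $\theta_0$ the Gini mean difference. Since $\mathbb E(Y_1-Y_2)^2=2p_0(1-p_0)$, the U-statistic with kernel

$$\mathrm{sgn}(h_i-h_j)(Y_i-Y_j)-(2t-1)(Y_i-Y_j)^2$$

has mean $-\mathbb EB$ at the true AUC $t$. Inverting as in Section 4.1 gives a confidence set for the best attainable AUC that is valid for every classifier trained on separate data.

## Appendices

### A. Proofs of General Results

**Proof of Lemma 1.** Write $R_\gamma$ as the average of the remainders $d_{ij}$ of the ordered pairs. Each $d_{ij}$ is convex and nonnegative, vanishes at zero, and depends on at most two coordinates. Convexity gives
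$$d_{ij}(e)\le\tfrac12\sum_kd_{ij}(2e_k1_k).$$
For independent centered $e_k$, Jensen's inequality gives $\mathbb Ed_{ij}(e)\ge\frac12\sum_k\mathbb Ed_{ij}(e_k1_k)$. Parts (i) and (ii) follow by averaging, because $R_\gamma(t1_k)+R_\gamma(-t1_k)=D_k(|t|;\gamma)$.

For (iii), a pair with a member of type $k$ contributes to $D_k(t;\gamma-e)$ the amount

$$d_{ij}(-e+t1_k)+d_{ij}(-e-t1_k)-2d_{ij}(-e)\le\tfrac12d_{ij}(2t1_k)+\tfrac12d_{ij}(-2t1_k)+d_{ij}(-2e).$$

Other pairs contribute nothing. Let $c_k$ collect the last terms. Each pair involves at most two types, so $\sum_kc_k\le2R_\gamma(-2e)$. Now apply (i). ∎

**Proof of Lemma 2.** Consider
$$\sum_k\mathbb E[f_k(\delta_k)-b_ks_k(\delta_k)-\mu w_k\delta_k^2]+|b|+\mu\bar r^2 .$$
This is affine and weakly continuous in the laws of the $\delta_k$, which range over a compact convex set. It is convex and continuous in $(b,\mu)$. Its infimum over $b\ge0$ and $\mu\ge0$ equals $\sum_k\mathbb Ef_k(\delta_k)$ if both constraints hold, and $-\infty$ otherwise. Sion's (1958) minimax theorem gives (2.1). The minimum is attained because the objective in (2.1) is continuous and at least $|b|+\mu\bar r^2$. Dropping $b$ gives the formula for $\omega$. ∎

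**Lemma A.1.** Let $N\ge2$ and $M\ge1$. Let $Z$ be the sum of $N$ independent signs with mean $e$, divided by $\sqrt N$. Put $u=Ne^2$, $T=T(Z;N,M)$ and
$$\tau=\min\{2(\exp(u/64)-1),\ Mu/64\}.$$
Then $\mathbb ET\le3Mu$. Moreover, $T-\tau\ge\tilde T$ for a function $\tilde T$ of $Z$ with $\mathbb E\tilde T\ge0$ and $\mathbb Var(\tilde T)\le81$.

**Proof.** Direct calculation gives $\mathbb EZ^2-1=(N-1)e^2\in[u/2,u]$ and $\mathbb Var(Z^2)\le2+4u$. The even moments of $Z_N^0$ are at most those of a standard normal variable. Expanding in power series therefore gives

$$\mathbb EH_M(Z_N^0)\le\sqrt{4/3}-1\le0.16,\qquad\mathbb EH_M(Z_N^0)^2\le\sqrt2-2\sqrt{4/3}+1\le0.11 .$$

Also $\tau\le u/16$ when $u\le16$.

*Case $u\le1$.* Since $H_M$ is even, $\mathbb EH_M(Z)$ is the expectation of $H_M\cdot L$ under fair signs, where $L=\frac12\prod_i(1+e\xi_i)+\frac12\prod_i(1-e\xi_i)$. Under fair signs,
$$\mathbb E(L-1)^2=\sum_{j\ge1}\binom N{2j}e^{4j}\le\cosh u-1\le0.55u^2 .$$
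Cauchy–Schwarz gives $|\mathbb EH_M(Z)-\mathbb EH_M(Z^0_N)|\le u/4$, so $u/4\le\mathbb ET\le5u/4$. Take $\tilde T=T-\tau$, which has nonnegative mean. For an independent standard normal $G$, Hoeffding's lemma gives
$$\mathbb EH_M(Z)^2\le\mathbb E\exp(Z^2/4)=\mathbb E\exp(GZ/\sqrt2)\le\sqrt2\exp(u/2).$$
Hence the standard deviation of $\tilde T$ is below 4.

For $u>1$ we have $\mathbb ET\le u+M(1+u)\le3Mu$, so only $\tilde T$ remains to be found.

*Case $1<u\le16$.* Take $\tilde T=Z^2-1.16-\tau$. Its mean is at least $u/2-0.16-u/16>0$, and its variance is at most 66.

*Case $u>16$.* By Hoeffding's inequality, $|Z|\ge\sqrt u/2$ with probability at least $1-\exp(-u/8)$. On this event $Z^2-1.16\ge1$ and $H_M(Z)\ge\min\{\exp(u/32)-1,Mu/4\}\ge\tau$. Off it, $T-\tau\ge-2\exp(u/64)$. Let $\tilde T$ equal $1$ on the event and $-2\exp(u/64)$ off it. Then
$$\mathbb E\tilde T\ge1-\exp(-u/8)\{1+2\exp(u/64)\}>0,\qquad\mathbb E\tilde T^2\le5 .\qquad∎$$

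**Lemma A.2.** Let $e=\gamma_0-h$ satisfy $r=\|e\|\le\bar r$. For any family $f$, the output of Algorithm 1 satisfies

$$P\Big(\sum_kf_k(|e_k|/8)\le\hat U\Big)\ge1-\alpha,\qquad\mathbb E\hat U\le\frac{40}{\sqrt\alpha}\{\Omega(f)+\omega(f,r)\}.$$

**Proof.** Write $\Omega=\Omega(f)$. If $\Omega=0$ then $f=0$, because any value of $\delta_k$ can be given a small positive probability. So let $\Omega>0$. The signs of type $k$ are independent with mean $e_k$, and Lemma A.1 applies. Denote its quantities by $T_{kj}$, $\tau_{kj}$ and $\tilde T_{kj}$. Sums involving them run over the types used in step 3.

Let $a_k\ge0$ be the inner maxima in (2.1) at the optimum, and let $a_{kj}\ge0$ be those in $A(\lambda_j)$. With $t_k=|e_k|/8$,

$$f_k(t_k)\le a_k+\mu w_kt_k^2+a_{kj}+\min\{b_ks_k(t_k),\ \lambda_jw_kt_k^2\}.$$

The minimum is zero if $N_k=1$ or $b_{kj}=0$. Otherwise it is at most $b_{kj}\tau_{kj}$, because $N_kt_k^2\le2s_k(t_k)$. Summing over types,

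$$\sum_kf_k(t_k)\le\Omega+2^j\Omega+\sum_kb_{kj}\tau_{kj}.$$

The sum $\sum_kb_{kj}\tilde T_{kj}$ has nonnegative mean and standard deviation at most $9|b|\le9\Omega$. By Chebyshev's inequality it falls below $-9\cdot2^j\Omega/\sqrt\alpha$ with probability at most $\alpha4^{-j}$. Outside the union of these events, $\hat U_j\ge\sum_kf_k(t_k)$ for every $j$. This proves coverage.

Now take the smallest $j\ge1$ with $2^j\Omega>\omega(f,r)$, so that $2^j\Omega\le2\{\Omega+\omega(f,r)\}$. By Lemma 2, some $\lambda$ has $A(\lambda)+\lambda r^2\le2^j\Omega$, and then $\lambda_j\le\lambda$. Lemma A.1 gives
$$\mathbb E\sum_kb_{kj}T_{kj}\le3\lambda_jr^2\le3\cdot2^j\Omega .$$
Since $T_{kj}\ge\tilde T_{kj}$, the negative part of this sum has mean at most $9\Omega$. Therefore
$$\mathbb E\hat U\le(11\alpha^{-1/2}+3+4.5)\,2^j\Omega\le37\alpha^{-1/2}\{\Omega+\omega(f,r)\}.\qquad∎$$

**Proof of Theorem 1.** For $f_k(t)=\frac12D_k(16t;h)$, Lemma 1(i) gives $B\le\sum_kf_k(|e_k|/8)$. Lemma A.2 then gives the coverage of $\hat B_\alpha$. The estimator $\hat\theta$ is affine in the $Y_i$, with coefficients at most $2/n$ in absolute value. Hence $P(|\hat\theta-\mathbb E\hat\theta|>q)\le2\exp(-nq^2/2)=\alpha/2$, which gives the coverage of $\hat I$.

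By Lemma 1(iii), $f_k(t)\le\frac14D_k(32t;\gamma_0)+c_k/2$. Convexity of $D_k$ gives
$$\sum_kc_k\le\tfrac18\sum_kD_k(32|e_k|;\gamma_0)\le\tfrac18\omega_{\gamma_0}(r,32).$$
Thus $\Omega(f)+\omega(f,r)\le\frac38\{\Omega_{\gamma_0}(32)+\omega_{\gamma_0}(r,32)\}$, and Lemma A.2 completes the proof. ∎

**Proof of Theorem 2.** Put $\kappa=v/2\le1/8$. Take independent $\delta_k$ attaining $\Omega_{\gamma_0}(\kappa)$, and let $e_k=\pm\kappa\delta_k$ with independent fair signs. For $i$ of type $k$, tilt the law of $Y_i$ by the density $1+e_k(y-\gamma_{0k})/\mathbb Var(Y_i)$. This density is positive, and the new mean is $\gamma_{0k}+e_k$. Let $P$ be the original law of the sample and $Q$ the mixture of the tilted laws.

*The two laws are close.* With $e'$ an independent copy of $e$,

$$1+\chi^2(Q,P)=\prod_k\mathbb E\prod_{i\text{ of type }k}\Big(1+\frac{e_ke_k'}{\mathbb Var(Y_i)}\Big).$$

Odd powers of $e_ke_k'$ have mean zero, so types with $N_k=1$ contribute a factor of one. For the other types put $y=(N_k-1)\delta_k^2$ and $y'=(N_k-1)\delta_k'^2$. Then $N_k|e_ke_k'|/v\le\sqrt{yy'}/4$, and comparing power series gives

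$$\cosh(\sqrt{yy'}/4)-1\le\tfrac1{16}(\exp y-1)(\exp y'-1).\tag{A.1}$$

The $k$-th factor is therefore at most $1+(\mathbb Es_k(\delta_k))^2/16$. Hence $\chi^2(Q,P)\le\exp(1/16)-1$, and the total variation distance is at most $0.13$.

*The targets are far apart.* By Lemma 1(ii), $\mathbb E\theta(\gamma_0+e)\ge\theta(\gamma_0)+\Omega_{\gamma_0}(\kappa)/4$. Feasibility implies $N_k\mathbb E\delta_k^2\le2$ for all $k$. The Efron–Stein inequality then gives

$$\mathbb Var\,\theta(\gamma_0+e)\le4\kappa^2\sum_kw_k^2\mathbb E\delta_k^2\le\frac1{8n}.$$

Put $\Delta=\Omega_{\gamma_0}(\kappa)/4-2n^{-1/2}$. Then $\theta(\gamma_0+e)\ge\theta(\gamma_0)+\Delta$ with probability at least $31/32$.

The tilted law always belongs to $\mathcal M$ if $\bar r=1$. If $r\le\bar r/2$, it does so with probability at least $15/16$, by Markov's inequality applied to $\|e\|^2$. Validity gives
$$Q(\sup I\ge\theta(\gamma_0)+\Delta)\ge1-\alpha-3/32 .$$
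Under $P$, the interval also contains $\theta(\gamma_0)$ with probability at least $1-\alpha$. Hence $P(|I|\ge\Delta)\ge1-2\alpha-3/32-0.13\ge1/4$. ∎

**Proof of Proposition 1.** We have $\theta_0=\mathbb E\hat\theta+\mathbb EB$, and $B$ is a U-statistic in the covariates with kernel in $[0,4]$. Thus $\mathbb Var(B)\le8\mathbb EB/n$. By Chebyshev's inequality, $\mathbb EB\le2B+64/(n\alpha_1)$ with probability at least $1-\alpha_1/2$. Together with Theorem 1, this gives $P(\mathbb EB\le\hat B^*)\ge1-\alpha_1$.

(i) The kernel of $\hat\theta$ has a range of length at most 8. Hoeffding's (1963) inequality for U-statistics gives $P(|\hat\theta-\mathbb E\hat\theta|>q)\le2\exp(-\lfloor n/2\rfloor q^2/32)=\alpha_2$.

(ii) Let $\Sigma$ be four times the variance of the first Hoeffding projection. Uniformly over kernels with this range, $\sqrt n(\hat\theta-\mathbb E\hat\theta)$ equals a normalized sum of bounded i.i.d. terms of variance $\Sigma$ plus $O_p(n^{-1/2})$, and $\hat\Sigma=\Sigma+O_p(n^{-1/2})$. So $\hat\Sigma^{1/2}+n^{-1/8}\ge\Sigma^{1/2}+n^{-1/8}/2$ with probability tending to one. Apply the Berry–Esseen theorem if $\Sigma^{1/2}\ge n^{-1/4}$, and Chebyshev's inequality otherwise.

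(iii) Let $p_k$ be the type probabilities. Define $\Omega^*$ like $\Omega_{\gamma_0}(v/2)$, using the population functional and $s_k^*(t)=\exp(np_kt^2/4)-1$. By Chernoff's bound, $np_k/2\le N_k\le2np_k$ for all $k$ with probability at least $1-2/n$. On this event $s_k\ge s_k^*$, and each pair of types has at most eight times its population weight. Since $\Omega_{\gamma_0}(v/2)\le1/2$ always, we get $\mathbb E\Omega_{\gamma_0}(v/2)\le8\Omega^*+1/n$.

Repeat the proof of Theorem 2 with the maximizer of $\Omega^*$. With $v_k$ the variance in type $k$,
$$1+\chi^2=\mathbb E\Big(1+\sum_k\frac{p_ke_ke_k'}{v_k}\Big)^n\le\prod_k\mathbb E\cosh\Big(\frac{np_ke_ke_k'}{v_k}\Big),$$
and (A.1) applies with $y=np_k\delta_k^2/4$. Lemma 1(ii) holds for the population functional with the same proof, and the prior variance of the target is at most $1/(4n)$. Hence $\mathbb E|I|\ge c\Omega^*-Cn^{-1/2}$. ∎

### B. Proofs for Inequality of Opportunity

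**Proof of Corollary 1.** (i) By (4.1), $D_k(t;\gamma_0)\le Cw_k(t^2+t_n^2)$ for all $t\ge0$. Hence $\omega_{\gamma_0}(r,32)\le C(r^2+t_n^2)$. Any $\delta$ that is feasible for $\Omega$ satisfies
$$\sum_kN_k\mathbb E\delta_k^2\le S+2\sum_k\mathbb Es_k(\delta_k)\le S+2\sqrt K .$$
Hence $\Omega_{\gamma_0}(32)\le C\{(S+\sqrt K)/n+t_n^2\}$. Apply Theorem 1.

(ii) Now $D_k(t;\gamma_0)\ge cw_k(t^2-2t_n^2)$ for $t\le1$. Take $\delta_k=1$ if $N_k=1$, and $\delta_k^2=1/(2N_k\sqrt K)$ otherwise. This choice is feasible, and $\sum_kw_k\delta_k^2\ge(S+\sqrt K)/(2n)$. Its value at scale $v/2$ is at least $c(S+\sqrt K)/n-Ct_n^2$. Theorem 2 gives the last claim.

If (4.2) fails, then $S+\sqrt K\ge c\sqrt n$ along a subsequence, on which $K\to\infty$. Build $Q$ as in the proof of Theorem 2 from this $\delta$, keeping $h=\gamma_0$. Under the tilted law the bias is $R_{\gamma_0}(e)$. By Lemma 1(ii), its prior mean is eventually at least $c(S+\sqrt K)/n$. By the Efron–Stein inequality, its prior variance is at most $S/n^2+1/(n\sqrt K)$, which is negligible relative to the squared mean. A valid bound thus exceeds $cn^{-1/2}$ with $Q$-probability at least $1-\alpha-o(1)$. It does so with $P$-probability at least $1/2$ for large $n$ in the subsequence. ∎

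**Proof of Proposition 2.** Order the types by $\gamma_k$, and write $s$ for the common function $s_k$. Let $\tilde D_k$ be (4.1) with the term $l=k$ included, and let $\tilde f_k(t)=\tilde D_k(\kappa't)$. Feasibility gives $\mathbb E\delta_k\le\sqrt{2/m}$, so $\Omega(\tilde f)\le\Omega_\gamma(\kappa')+12\kappa'n^{-1/2}$. By Lemma 2 there are $a,b,\mu\ge0$ with

$$\tilde f_l(t)\le a_l+b_ls(t)+\mu t^2/K,\qquad\sum_la_l+|b|+\mu\bar r^2=\Omega(\tilde f).$$

Fix $k$ and $t\in(0,1]$, and put $L=\lceil4\kappa/\kappa'\rceil$. The types within $\kappa t$ of $\gamma_k$ form a block $E$ of consecutive indices containing $k$. It has a sub-block $E'$ with $\#E'\ge\#E/L$ whose means lie in an interval of length $\kappa't/2$. By (4.1), $D_k(\kappa t;\gamma)\le L^2\tilde f_l(t)$ for every $l\in E'$.

For a nonnegative vector $x$, let $x_k^\star$ be its largest average over blocks containing $k$. By Markov's inequality, some $l\in E'$ has both $\sqrt{a_l}\le3L(\sqrt a)^\star_k$ and $b_l\le3Lb_k^\star$. Therefore

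$$D_k(\kappa t;\gamma)\le9L^4\big\{((\sqrt a)_k^\star)^2+b_k^\star s(t)+\mu t^2/K\big\}.$$

The discrete Hardy–Littlewood inequality states that $|x^\star|\le C|x|$ with a universal constant. Inserting the last display in (2.1) gives $\Omega_\gamma(\kappa)\le CL^4\Omega(\tilde f)$. ∎

The next lemma formalizes the bunching argument. Let $\varphi_J$ be the density of a sum of $J$ independent uniform variables on $[-1/2,1/2]$.

**Lemma B.1.** Let the design be balanced and $h\in[1/4,3/4]^K$. Let $\mathcal K$ be a set of types. Let the integer $J\ge3$ and the number $\eta>0$ satisfy
$$\eta J\le1/2,\qquad 4m\eta^2J\le1/4,\qquad K(4m\eta^2J)^{J/2}\le1/32 .$$
Put $\nu_l=\sum_{k\in\mathcal K}w_k\varphi_J(l-h_k/\eta)$ for $l\in\mathbb Z$. For every interval that is valid under all laws, there is a Bernoulli law with $|\gamma_{0k}-h_k|\le\frac12\eta J\,1\{k\in\mathcal K\}$ under which

$$\mathbb E|I|\ge\frac\eta{24}\sum_l\nu_l^2-n^{-1/2}.$$

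**Proof.** The Fourier transform of $\varphi_J$ has zeros of order $J$ at the nonzero multiples of $2\pi$. Poisson summation gives, for all real $x$ and $0\le j<J$,

$$\sum_{l\in\mathbb Z}(l+x)^j\varphi_J(l+x)=\int u^j\varphi_J(u)\,du.\tag{B.1}$$

Define three product priors, all with $\gamma_k=h_k$ outside $\mathcal K$. For $\vartheta\in\{0,1\}$ and $k\in\mathcal K$, prior $\Pi_\vartheta$ sets $\gamma_k=\eta(l+\vartheta/2)$ with probability $\varphi_J(l+\vartheta/2-h_k/\eta)$. Under $\Pi_*$, each type independently follows one of these two rules with equal probability. By (B.1), $e_k=\gamma_k-h_k$ has the same moments of order below $J$ under all three priors. It has mean zero and variance $\eta^2J/12$, and $|e_k|\le\eta J/2\le1/4$.

*The mixtures are close.* Put $v_k=h_k(1-h_k)\ge3/16$. The likelihood ratio of type $k$ with respect to Bernoulli$(h_k)$ is $\prod_i\{1+e_k(Y_i-h_k)/v_k\}$. By orthogonality, the squared $L_2$ distance between its averages under two of the priors is at most

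$$4\sum_{j\ge J}\binom mj\Big(\frac{\eta^2J^2}{4v_k}\Big)^j\le4\sum_{j\ge J}(4m\eta^2J)^j\le\frac{16}3(4m\eta^2J)^J,$$

where we used $\binom mj\le(3m/J)^j$. Summing over types, the mixtures are within $1/16$ in total variation.

*The targets are far apart.* Let $G_0,G_1,G_*$ be the distribution functions of $\sum_kw_k\mathrm{Law}(\gamma_k)$ under the three priors, so $G_*=(G_0+G_1)/2$. The Gini mean difference of $G$ is $\Phi(G)=2\int G(1-G)$. Hence

$$\Phi(G_*)-\tfrac12\{\Phi(G_0)+\Phi(G_1)\}=\tfrac12\int(G_0-G_1)^2 .$$

The function $G_0-G_1$ is constant between consecutive multiples of $\eta/2$ and jumps by $\nu_l$ at $\eta l$. So the integral is at least $\frac\eta4\sum_l\nu_l^2$, and for one $\vartheta\in\{0,1\}$,
$$\Phi(G_*)-\Phi(G_\vartheta)\ge\frac\eta8\sum_l\nu_l^2 .$$

Under each prior, $\mathbb E\theta(\gamma)=\frac n{n-1}\{\Phi(G)-\sum_kw_k^2\mathbb E|\gamma_k-\gamma_k'|\}$, where $\gamma'$ is an independent copy. The last sum is at most $(96n)^{-1/2}$. The Efron–Stein inequality gives $\mathbb Var\,\theta(\gamma)\le m\eta^2J/(3n)\le1/(48n)$. So $\theta(\gamma)$ is within $n^{-1/2}$ of its mean with probability at least $47/48$.

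As in the proof of Theorem 2, under the $\Pi_\vartheta$ mixture we have $|I|\ge\frac\eta8\sum_l\nu_l^2-3n^{-1/2}$ with probability at least $1-2\alpha-1/24-1/16\ge1/3$. ∎

**Proof of Theorem 3.** *Upper bound.* Let $\bar Y_k$ be the type means. By Hoeffding's inequality, $\max_k|\bar Y_k-\gamma_{0k}|\le\sigma$ except with probability $\alpha^2/(2n)$. Report $[0,1]$ if $\max_k|\bar Y_k-h_k|>2\sigma$. Otherwise report $\hat I$, with Algorithm 1 applied to $\bar f/2$.

If $\max_k|\gamma_{0k}-h_k|>3\sigma$, the first option is taken with probability at least $1-\alpha$. If not, Lemma 1(i) gives $B\le\frac12\sum_k\bar f_k(|\gamma_{0k}-h_k|/8)$, and Lemma A.2 applies. So the interval is valid. Under (4.3) the first option has probability at most $1/n$. Since $\Omega(\bar f)\le\Omega_h(16)$, Lemma A.2 and Proposition 2 give the upper bound.

*Lower bound.* The term $\Omega_h(1)$ follows from Theorem 2 at the Bernoulli$(h)$ law and Proposition 2. For the other term we may assume $\bar\omega_h(r)\ge8n^{-1/2}$.

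Let $\delta$ attain $\bar\omega_h(r)$ and put $\bar\delta_k=\min(16\delta_k,6\sigma)$. Values $\bar\delta_k\le n^{-1/2}$ contribute at most $4n^{-1/2}$. The remaining values fall in $O(\log n)$ dyadic ranges. For one range $(t/2,t]$, with $t\le6\sigma$, the probabilities $\pi_k=P(t/2<\bar\delta_k\le t)$ therefore satisfy

$$\sum_k\pi_kD_k(t;h)\ge\frac{c\,\bar\omega_h(r)}{\log n},\qquad\sum_kw_k\pi_k\le W:=\frac{1024\,r^2}{t^2}.$$

Cut the line into bins of length $t$. Let $P_\ell$ be the total weight of the types with $h_k$ in bin $\ell$, and let $u_\ell\le P_\ell$ be the sum of $w_k\pi_k$ over those types. Define

$$\Xi=\max\Big\{\sum_\ell x_\ell P_\ell:\ 0\le x_\ell\le P_\ell,\ \sum_\ell x_\ell\le W\Big\}.$$

By (4.1), $\sum_k\pi_kD_k(t;h)\le8t\sum_\ell u_\ell(P_{\ell-1}+P_\ell+P_{\ell+1})$. In $\sum_\ell u_\ell P_{\ell+1}$, the terms with $P_{\ell+1}\le P_\ell$ sum to at most $\Xi$. So do the other terms, because there $u_\ell$ can be moved to bin $\ell+1$. The sum with $P_{\ell-1}$ is treated in the same way. Hence $40\,t\,\Xi\ge c\,\bar\omega_h(r)/\log n$.

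The maximum $\Xi$ is reached by filling bins in decreasing order of weight. We choose a set of bins $\mathcal E$ and a scale $t'\le t$ as follows.

- If $\max_\ell P_\ell\le W$, let $\mathcal E$ be the completely filled bins and let $t'=t$. The one partly filled bin contributes no more than any of them.
- Otherwise let $\mathcal E$ consist of the heaviest bin, and let $t'=t\,(W/\max_\ell P_\ell)^{1/2}$.

In both cases,

$$t'^2\sum_{\ell\in\mathcal E}P_\ell\le1024\,r^2,\qquad\frac{t'^2}t\sum_{\ell\in\mathcal E}P_\ell^2\ge\frac{t\,\Xi}2 .$$

Apply Lemma B.1 to the types in these bins, with $J=\lceil\log_2n\rceil+5$ and $\eta=c_0t'J^{-3/2}$. Since $t'^2\le36\sigma^2\le CJ/m$, a small $c_0$ depending only on $\alpha$ ensures the conditions of the lemma and places its laws inside (4.3).

The weight of each bin is spread over at most $3t/\eta$ lattice points. Cauchy–Schwarz gives $\sum_l\nu_l^2\ge\frac\eta{3t}\sum_{\ell\in\mathcal E}P_\ell^2$. Therefore

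$$\mathcal L(h,r)+n^{-1/2}\ \ge\ \frac{c\,t\,\Xi}{J^3}\ \ge\ \frac{c\,\bar\omega_h(r)}{\log^4n}.$$

Averaging the two lower bounds completes the proof. ∎

**Proof of Corollary 2.** The calculation in the proof of Corollary 1(i), now at $h$ and with $S=0$, gives $\Omega_h(1)\le C(\sqrt K/n+t_n^2)$ and $\bar\omega_h(r_n)\le C(r_n^2+t_n^2)$. Sufficiency follows from Theorem 3.

For necessity, suppose that $A_n=\min(n^{1/4}r_n,\log n)\to\infty$ along a subsequence. Apply Lemma B.1 to all types, with a fixed integer $J>4/\zeta$ and $\eta=A_nn^{-1/4}/J$. Eventually $4m\eta^2J\le n^{-\zeta/2}$ and $\eta J\le\min(r_n,m^{-1/2},1/2)$. So the conditions of the lemma hold and its laws satisfy (4.3). There are at most $2/\eta$ lattice points in $[0,1]$, so $\sum_l\nu_l^2\ge\eta/2$. Hence
$$\sqrt n\,\mathcal L(h,r_n)\ge\frac{A_n^2}{48J^2}-1\to\infty .\qquad∎$$

**Proof of Proposition 3.** If $j$ types, including $k$, lie within $t$ of $\gamma_k$, they form $j(j-1)$ ordered pairs at distance at most $2t$. In a balanced design this gives
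$$F_k(t)^2\le\sum_lw_lF_l(2t)\le Ct^\beta\qquad\text{for }t\ge n^{-1/2}.$$

Fix $t_0\ge n^{-1/2}$ and let $\Lambda_k=\sup_{t\ge t_0}F_k(t)/t$. Then $\max_k\Lambda_k\le Ct_0^{\beta/2-1}$. Splitting the supremum into dyadic ranges and using (4.4),

$$\sum_kw_k\Lambda_k^2\le\sum_{i\ge0}(2^it_0)^{-2}\sum_kw_kF_k(2^{i+1}t_0)^2\le Ct_0^{3\beta/2-2}.$$

By (4.1), $D_k(t;\gamma)\le D_k(t_0;\gamma)+8w_k\Lambda_kt^2$ for all $t\ge0$, and $\sum_kD_k(t_0;\gamma)\le Ct_0^{1+\beta}$. Hence

$$\omega_\gamma(r,\kappa)\le C\big(t_0^{1+\beta}+r^2t_0^{\beta/2-1}\big).$$

If $m\ge2$, then $w_k\mathbb E\delta_k^2\le2\mathbb Es_k(\delta_k)/n$, and Cauchy–Schwarz gives

$$\Omega_\gamma(\kappa)\le C\Big(t_0^{1+\beta}+\frac{\sqrt K}n\,t_0^{3\beta/4-1}\Big).$$

Choose $t_0=r^{4/(4+\beta)}$ in the first bound and $t_0=(\sqrt K/n)^{4/(8+\beta)}$ in the second. Both values lie in $[n^{-1/2},1]$, and both bounds become $Ct_0^{1+\beta}$, as claimed.

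For attainment keep these values of $t_0$ and put $j=\lfloor Kt_0^{\beta/2}\rfloor$. Suppose first that $j<2$. In the first case, where $K=n$, this forces $n\le2$. In the second it gives $t_0^{4+\beta}\le2/n^2$. Either way $t_0^{1+\beta}=O(n^{-1/2})$, and evenly spaced means suffice.

If $j\ge2$, space $j$ types evenly over $[1/4,\,1/4+t_0/8]$ and the others evenly over $[1/2,3/4]$. For $t<1/8$, the left side of (4.4) is at most $t_0^\beta\min(1,16t/t_0)+8t\le24t^\beta$. For larger $t$, (4.4) is immediate.

Set $\delta_k=t_0/2$ on the first $j$ types and $\delta_k=0$ elsewhere. In the first case this is feasible because $(j/K)t_0^2\le r^2$. In the second it is feasible because $j(mt_0^2)^2\le1$ and hence $s_k(\delta_k)\le mt_0^2/2$. By (4.1), its value is at least $c\,(j/K)^2t_0\ge c\,t_0^{1+\beta}$. ∎
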